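# Sharp Sketch Sizes for the Convergence Factor of the Count Sketch Kaczmarz Method When $\varepsilon\ge n^{-7/6}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li proved that a count sketch with $O(n^2/(\varepsilon^2\delta))$ rows, followed by maximal weighted residual Kaczmarz iterations, has convergence factor at most $1-(1-\varepsilon)/(n\kappa^2)$ with probability at least $1-\delta$. Here $n$ is the number of unknowns and $\kappa$ is the condition number. We determine how many rows this guarantee needs in the worst case over full column rank matrices and initial vectors. For $n^{-7/6}\le\varepsilon<1$ and $\delta$ below an absolute constant, the answer is $\Theta(n^2\min\{\varepsilon^{-2},n^2\}/\delta)$. Thus their sketch size is optimal in all three parameters when $\varepsilon\ge1/n$. When $n\to\infty$ and $n\varepsilon\to0$ it is not optimal: the factor is retained by count sketches that are too small to be oblivious $(1\pm\varepsilon)$ subspace embeddings.

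## 1. Introduction

Our setting is a consistent linear system
$$Ax=b,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has full column rank and condition number $\kappa$, and $x_\star$ is the solution. Kaczmarz methods solve (1) by projecting onto one equation at a time. The equation may be drawn at random [1], or it may be the one farthest from the current iterate [2, 3]. The second rule gives Motzkin's method, also called the maximal weighted residual Kaczmarz (MWRK) method. Rebrova and Needell [4] combined greedy selection with a fresh sketch at each step.

Zhang and Li [5] instead apply a single count sketch with $d$ rows and run MWRK on the result. After rescaling their $\varepsilon$ and $\delta$ by constants, their analysis of this count sketch Kaczmarz (CSK) method shows that $d=O(n^2/(\varepsilon^2\delta))$ rows give
$$\|x_{k+1}-x_\star\|^2\le\Big(1-\frac{1-\varepsilon}{n\kappa^2}\Big)\|x_k-x_\star\|^2\tag{2}$$
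for all $x_0$ and $k$, with probability at least $1-\delta$. The value of $d$ comes from requiring the sketch to be a subspace embedding [6, 7].

For embeddings this value is known to be right. With one nonzero per column, Nelson and Nguyen [8] showed that $\Omega(n^2)$ rows are necessary, and Li and Liu [9] obtained the full bound $\Omega(n^2/(\varepsilon^2\delta))$. Sketches with more nonzeros can be much smaller [10], and we do not consider them.

These results do not determine what (2) requires, because MWRK ignores row lengths and needs only one good row at each step. For example, the matrix that gives the factor $\varepsilon^{-2}$ in [9] consists of about $1/(8\varepsilon)$ scaled copies of each coordinate vector. On it, (2) holds with $\varepsilon=0$ as soon as one copy of each vector avoids collisions. To our knowledge, the only lower bound available for (2) is the bound $\Omega(n^2/\delta)$ caused by loss of rank.

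In this paper we show that, for small $\delta$, the sketch size needed for (2) to hold for all $x_0$ and $k$ is
$$\Theta\Big(\frac{n^2}{\varepsilon^2\delta}\Big)\ \text{ if }\ \frac1n\le\varepsilon<1,\qquad\quad\Theta\Big(\frac{n^4}{\delta}\Big)\ \text{ if }\ n^{-7/6}\le\varepsilon\le\frac1n .$$
In the examples behind the lower bound, (2) fails at every iteration from a suitable initial vector, which depends on the sketch. For fixed $\varepsilon<1/3$, large $n$ and $d\ge n^2/\varepsilon^2$, we also obtain the same order of failure probability for one system chosen in advance, with $x_0=0$.

Section 2 recalls the method and states the main theorem. The lower bounds are proved in Section 3 and the upper bound in Section 4.

## 2. The convergence factor of the CSK method

For a matrix $M$, we write $M^{(j)}$ for its $j$th row and $\sigma_i(M)$ for its $i$th singular value. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Arithmetic is exact.

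**Definition 1.** Choose a uniformly random map $h:[m]\to[d]$ and independent uniform signs $D_1,\dots,D_m$. The *count sketch* $\mathbf S\in\mathbb R^{d\times m}$ has entries $\mathbf S_{h(i),i}=D_i$ and zeros elsewhere. We call $h(i)$ the *bucket* of $i$. A pair $\{i,l\}$ *collides* if $h(i)=h(l)$.

A pair collides with probability $1/d$. Two distinct pairs both collide with probability $1/d^2$.

**Algorithm 1** (CSK [5]). Form $\widetilde A=\mathbf SA$ and $\widetilde b=\mathbf Sb$. For $k=0,1,\dots$, choose a nonzero row $j$ maximizing $|\widetilde b^{(j)}-\widetilde A^{(j)}x_k|/\|\widetilde A^{(j)}\|$, and let $x_{k+1}$ be the orthogonal projection of $x_k$ onto the $j$th equation.

Put $e_k=x_k-x_\star$. The *weighted residual* of a row $z$ at the error $e$ is $|\langle z,e\rangle|/\|z\|$. A step projects $e_k$ onto the orthogonal complement of the chosen row, and it decreases $\|e_k\|^2$ by the square of the largest weighted residual. The best factor valid for all $x_0$ and $k$ is therefore $1-\gamma(\mathbf SA)$, where
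$$\gamma(M)=\min_{\|x\|=1}\ \max_{j:\,M^{(j)}\neq0}\frac{|M^{(j)}x|^2}{\|M^{(j)}\|^2},\qquad\gamma(0)=0 .$$
This is the usual constant in the analysis of greedy rules; see [3]. Define
$$P(n,\varepsilon,d)=\sup_A\ \Pr\Big[\gamma(\mathbf SA)<\frac{1-\varepsilon}{n\kappa^2}\Big],$$
where $A$ ranges over all full column rank matrices with $n$ columns. The condition $d<m$ of [5] can always be met by appending zero rows.

**Theorem 1.** *For all $n\ge2$, $d\ge1$ and $0<\varepsilon<1$,*
$$c\min\Big\{1,\frac{n^2}{\varepsilon^2d},\frac{n^4}{d}\Big\}\le P(n,\varepsilon,d)\le C\min\Big\{1,\frac{n^2}{\varepsilon^2d},\frac{n^4+n^{5/3}\varepsilon^{-2}}{d}\Big\}.$$
*In particular, if $n^{-7/6}\le\varepsilon<1$ and $0<\delta<c$, then the least $d$ with $P(n,\varepsilon,d)\le\delta$ is $\Theta(n^2\min\{\varepsilon^{-2},n^2\}/\delta)$.*

**Proof.** The lower bound is Theorem 3 below, applied with $\max\{\varepsilon,1/n\}$ in place of $\varepsilon$.

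For the upper bound, write $A=UR$, where $U$ has orthonormal columns and $R$ is square. Since $\|\mathbf S^{(j)}UR\|\le\sigma_1(A)\|\mathbf S^{(j)}U\|$ and $\|Rx\|\ge\sigma_n(A)\|x\|$, we have
$$\gamma(\mathbf SA)\ge\gamma(\mathbf SU)/\kappa^2 .$$
So it suffices to treat $A=U$.

The middle term is the bound of [5]. Indeed, $\gamma(M)\ge\sigma_n^2(M)/\|M\|_F^2$ by averaging, and $\mathbb E\|U^T\mathbf S^T\mathbf SU-I\|_F^2\le(n^2+n)/d$ by [7]. Except with probability at most $8n^2/(\varepsilon^2d)$, all squared singular values of $\mathbf SU$ thus lie in $[1-\varepsilon/2,1+\varepsilon/2]$, and then $\gamma(\mathbf SU)\ge(1-\varepsilon)/n$. The last term is Theorem 7. ∎

**Remark 1.** Rescaling or deleting rows cannot increase $\gamma$. Hence, on the event counted by the lower bound, every nonzero matrix $M$ obtained by rescaling the rows of $\mathbf SA$ has $\sigma_n^2(M)/\|M\|_F^2<(1-\varepsilon)/(n\kappa^2)$. For the count sketch and $\varepsilon\ge1/n$, the bound of [9] therefore persists even if the sketched rows may be reweighted with full knowledge of $A$.

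## 3. Lower bounds

As in [8, 9], we use a birthday argument. Suppose that $d\ge m^2$, and fix two disjoint sets of $N$ rows. Let $\mathcal E$ be the event that exactly one pair of rows collides and that it has one row in each set. Then
$$\Pr[\mathcal E]=\frac{N^2}{d}\prod_{s=1}^{m-2}\Big(1-\frac sd\Big)\ge\frac{N^2}{2d}.\tag{3}$$
We need about $n/\varepsilon$ rows, none of which can be replaced by the others in the greedy rule.

We use the following fact [11]. If $q\ge4$ is a power of $4$, then $\mathbb R^q$ has $q/2+1$ orthonormal bases that are *mutually unbiased*: vectors from different bases have inner product $\pm q^{-1/2}$. The next lemma adds one coordinate per basis, the device underlying de Caen's equiangular lines [12]. We then rescale to obtain a tight frame and a second family of test vectors.

**Lemma 2.** *Let $q\ge4$ be a power of $4$, let $2\le K\le q/2$, and put $N=Kq$ and $r=q+K-1$. There are vectors $a_1,\dots,a_N,v_1,\dots,v_N\in\mathbb R^r$ with $\sum_ia_ia_i^T=I$, $\|a_i\|^2=r/N$, and*
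$$\frac{\langle a_l,v_i\rangle}{\|a_l\|}=\begin{cases}\sqrt q+1,&l=i,\\ \pm1,&l\ne i.\end{cases}\tag{4}$$
*The $v_i$ are pairwise nonparallel and have a common squared norm of at least $r(1+1/K)$.*

**Proof.** Let $u_1,\dots,u_N$ be the vectors of $K$ mutually unbiased bases, with $u_i$ in basis number $\beta(i)$. Let $f$ belong to one further unbiased basis. Change signs so that $\langle u_i,f\rangle=q^{-1/2}$, and put $\bar u_i=u_i-q^{-1/2}f\in f^\perp$. Within each basis, the vectors $\bar u_i$ sum to zero and the matrices $\bar u_i\bar u_i^T$ sum to the identity of $f^\perp$.

Let $g_1,\dots,g_K$ be the standard basis of $\mathbb R^K$, and let $\mathbf 1$ be their sum. In $f^\perp\oplus\mathbb R^K$ define
$$a_i=\big(K^{-1/2}\bar u_i,\ q^{-1/2}g_{\beta(i)}\big),\qquad v_i=\sqrt{r/N}\,\big(\sqrt{Kq}\,\bar u_i,\ \sqrt q\,g_{\beta(i)}+\mathbf 1\big).$$
Then $\sum_ia_ia_i^T=I$ and $\|a_i\|^2=(1-1/q)/K+1/q=r/N$. Since $\langle\bar u_l,\bar u_i\rangle=\langle u_l,u_i\rangle-1/q$, the left side of (4) equals $\sqrt q\langle u_l,u_i\rangle+1_{\{\beta(l)=\beta(i)\}}$. This proves (4), which also shows that the $v_i$ are nonparallel. Finally,
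$$\|v_i\|^2=\sum_l\langle a_l,v_i\rangle^2=\frac rN\big(N+q+2\sqrt q\big)\ge r(1+1/K).\qquad∎$$

**Theorem 3.** *Let $n\ge2$, $d\ge1$ and $1/n\le\varepsilon<1$. There is a matrix $A$ with $n$ columns and $\kappa^2\le1+1/n$ for which the following holds with probability at least $c\min\{1,n^2/(\varepsilon^2d)\}$. For every consistent $b$ there is an $x_0$ such that (2) fails for every $k\ge0$, however ties are broken.*

**Proof.** If $\varepsilon>10^{-3}$ or $d<16n^2$, take $A=I$. A collision occurs with probability at least $1-\exp(-n(n-1)/(2d))$, which is of the required order. Then $\mathbf SA$ has a nonzero null vector, and an error equal to that vector never changes.

Now let $\varepsilon\le10^{-3}$ and $d\ge16n^2$, so that $n\ge1000$.

*The matrix.* Choose a power $q$ of $4$ with $n/20<q\le n/5$, and put
$$K=\Big\lfloor\min\Big\{\frac1{500\varepsilon},\frac{\sqrt d}{2n}\Big\}\Big\rfloor .$$
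Then $2\le K\le n/500\le q/2$. With $r$ and $N$ from Lemma 2, decompose $\mathbb R^n$ orthogonally as
$$V_1\oplus V_2\oplus V_3\oplus\operatorname{span}\{w_1,w_2,w_3\}.$$
Here the $w_t$ are orthonormal, $\dim V_1=\dim V_2=r$, and $\dim V_3=n-2r-3\ge q$.

In each of $V_1$ and $V_2$, place a copy of the vectors of Lemma 2. Call the $a_i$ *frame rows* and the $v_i$ *test vectors*. In $V_3$, the frame rows are an orthonormal basis and the only test vector is their sum. The test vectors of $V_t$ have a common norm $L_t\ge\sqrt q$.

Put $\rho=1+1/n$, and define $\phi_t\in(0,\pi/6)$ by $2L_t\sin\phi_t=\rho$. The rows of $A$ are the frame rows, the three vectors $w_t$, and two *guide rows*
$$\tau\big(\cos\phi_t\,w_t\pm\sin\phi_t\,v/L_t\big)$$
for each test vector $v\in V_t$. The rows other than the guide rows contribute exactly $I$ to $A^TA$. So $\kappa^2\le1+1/n$ when $\tau>0$ is small.

The number of rows is $m\le6N+n\le2Kn\le\sqrt d$. Apply (3) to the frame rows of $V_1$ and $V_2$. Since $N\ge Kn/20$, we get $\Pr[\mathcal E]\ge c\min\{1,n^2/(\varepsilon^2d)\}$.

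*The iterates.* On $\mathcal E$, the nonzero rows of $\mathbf SA$ are, up to sign, those of $A$, except that some $a_i\in V_1$ and $a_j\in V_2$ are replaced by a merged row $a_i+sa_j$ with $s=\pm1$. Let $y_1=v_i\in V_1$ and $y_2=-sv_j\in V_2$, and let $y_3$ be the test vector of $V_3$. Consider errors of the form
$$e=\sum_{t=1}^3\alpha_t\big(y_t+s_tL_t\tan\phi_t\,w_t\big),\qquad s_t=\pm1,\qquad\min_t\alpha_t\ge(1-1/q)\alpha>0,\tag{5}$$
where $\alpha=\max_t\alpha_t$. Their weighted residuals are as follows.

- A surviving frame row of $V_t$ has residual $\alpha_t$, by (4).
- The merged row has residual $(\sqrt q+1)|\alpha_1-\alpha_2|/\sqrt2<\alpha$.
- The row $w_t$ has residual $\alpha_t\rho/(2\cos\phi_t)<\alpha_t\rho$.
- A guide row of $v\in V_t$ has residual $\frac12\alpha_t\rho\,|s_t\pm\langle v,y_t\rangle/L_t^2|\le\alpha_t\rho$. Equality holds only for the row parallel to $\cos\phi_t\,w_t+s_t\sin\phi_t\,y_t/L_t$.

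The method therefore selects this last row for some $t$ with $\alpha_t=\alpha$, and the largest residual is $\alpha\rho$. The projection replaces the $t$th term of (5) by
$$\alpha_t\cos(2\phi_t)\big(y_t-s_tL_t\tan\phi_t\,w_t\big).$$
Since $1>\cos2\phi_t=1-\rho^2/(2L_t^2)\ge1-1/q$, the new error again has the form (5). Starting from $\alpha_1=\alpha_2=\alpha_3=1$, all errors have this form.

*The rate.* We have $\sum_tL_t^2\ge n-3+2r/K\ge(n-3)(1+50\varepsilon)$, because $2r>n/10$ and $K\le1/(500\varepsilon)$. Also $\|e_k\|^2\ge(1-20/n)^2\alpha^2\sum_tL_t^2$. Using $1/n\le\varepsilon$, we obtain at every step
$$n\kappa^2\,\frac{\|e_k\|^2-\|e_{k+1}\|^2}{\|e_k\|^2}\le\frac{(1+1/n)^3}{(1-20/n)^2(1-3/n)(1+50\varepsilon)}\le\frac1{(1-46\varepsilon)(1+50\varepsilon)}<1-\varepsilon .$$
The last inequality holds because $(1-47\varepsilon)(1+50\varepsilon)>1$ for $\varepsilon\le10^{-3}$. ∎

In Theorem 3 the initial vector depends on $\mathbf S$. One might hope that a smaller order of $d$ suffices when $b$ and $x_0$ are fixed first. The next example excludes this for fixed $\varepsilon$ and large $n$, by making the iteration search for the collision.

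**Theorem 4.** *Fix $0<\varepsilon<1/3$. For every sufficiently large $n$ there is a consistent system (1) with the following property. For every $d\ge n^2/\varepsilon^2$, the CSK method started at $x_0=0$ violates (2) for some $k$ with probability at least $n^2/(25\varepsilon^2d)$.*

**Proof.** Let $K$ be the largest odd integer smaller than $1/\varepsilon$. Then $K\ge3$ and $K\ge3/(5\varepsilon)$.

We use real equiangular tight frames, that is, unit vectors $u_1,\dots,u_N\in\mathbb R^r$ with
$$\sum_iu_iu_i^T=\frac NrI,\qquad|\langle u_i,u_l\rangle|=\mu:=\sqrt{\frac{N-r}{r(N-1)}}\quad(i\ne l).$$
By [13, Theorems 1 and 2], such a frame exists with $r=vp/K$ and $N=v(p+1)$, where $v=p(K-1)+1$, provided that $p$ is large in terms of $K$, that $K$ divides $vp$, and that a real Hadamard matrix of order $p+1$ exists. By Paley's construction, every large prime with $p\equiv3\pmod4$ and $p\equiv1\pmod K$ qualifies. The ratio of consecutive primes in this progression tends to $1$. So, as $n\to\infty$, we can arrange
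$$2r+1\le n,\qquad2r/n\to1,\qquad N/r\to K.$$

Decompose $\mathbb R^n=V_1\oplus V_2\oplus V_3\oplus\operatorname{span}\{w\}$ orthogonally, where $\|w\|=1$, with copies $u_i\in V_1$ and $u_i'\in V_2$ of the frame. Choose $u\in V_1$ orthogonal to no $u_i$, and put $g=w+\eta u$ for a small $\eta>0$. The rows of $A$ are the vectors $\sqrt{r/N}\,u_i$ and $\sqrt{r/N}\,u_i'$, the vector $g$, and an orthonormal basis of $V_3$.

For large $n$ we have $m\le n/\varepsilon$, $N^2/2\ge n^2/(25\varepsilon^2)$ and $\mu<1/\sqrt2$. We also have $n\mu^2/2<1-\varepsilon$, since $n\mu^2/2\to1-1/K$. Fix such an $n$. All further limits are taken as $\eta\to0$. In particular $\kappa\to1$.

Let $y_N$ be the projection of $u_N$ onto $g^\perp$. For $t=N-1,\dots,1$ define
$$f_t=y_{t+1}-\frac{\langle y_{t+1},u_t\rangle}{\langle g,u_t\rangle}\,g,\qquad y_t=f_t-\frac{\langle f_t,g\rangle}{\langle g,u_t\rangle}\,u_t .$$
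Then $f_t\perp u_t$ and $y_t\perp g$. Hence projecting $y_t$ onto $u_t^\perp$ gives $f_t$, and projecting $f_t$ onto $g^\perp$ gives $y_{t+1}$. The denominators are nonzero and tend to zero, while $|\langle u_{t+1},u_t\rangle|=\mu>0$. By backward induction, the line spanned by $f_t$ tends to that of $w$, and the line spanned by $y_t$ tends to that of $u_t$. Set $x_\star=-y_1$ and $b=Ax_\star$, so that $e_0=y_1$.

Apply (3) to the two copies of the frame. The event $\mathcal E$ has the claimed probability. On it, let the merged row be parallel to $u_i+su_j'$, with $s=\pm1$. For small $\eta$ and $t<i$, the method selects $u_t$ at $y_t$ and $g$ at $f_t$. It therefore reaches $y_i$.

At $y_i/\|y_i\|$, the merged row has limiting residual $1/\sqrt2$, and every other row has limiting residual at most $\mu$. So the merged row is selected, and the line spanned by the next error tends to that of $(u_i-su_j')/\sqrt2$. At this unit vector the largest limiting residual is $\mu/\sqrt2$. The relative decrease of the squared error in the following step thus tends to $\mu^2/2<(1-\varepsilon)/n$, and (2) fails for small $\eta$. There are finitely many triples $(i,j,s)$, so one $\eta$ serves for all of them and for all $d$. ∎

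## 4. An upper bound below the embedding size

In this section $A$ has orthonormal columns. Write $a_i=D_i(A^{(i)})^T$ for the signed rows, $\ell_i=\|a_i\|^2$, and $z_j=\sum_{h(i)=j}a_i$ for the rows of $\mathbf SA$. Thus $\sum_ia_ia_i^T=I$ and $\sum_i\ell_i=n$.

The reason for the term $n^4$ is that quadratic forms on $\mathbb R^n$ span a space of dimension at most $n^2$. This limits the number of rows that can be irreplaceable in the manner of Lemma 2. Lemma 5 makes the limit quantitative, and Lemma 6 handles collisions between short rows.

**Lemma 5.** *Let $W\subset\mathbb R^H$ be a fixed subspace of dimension $\nu$, and map $[H]$ to $[d]$ uniformly at random. Put*
$$\beta=\sup_{\xi\in W,\ \|\xi\|_1\le1}\ \sum_{\{i,l\}\text{ collides}}\min\{|\xi_i|,|\xi_l|\}.$$
*Then $\mathbb E\beta^2\le\nu^2/d+H^2\nu^{3/2}/d^2$.*

**Proof.** Assume $\nu\ge1$. The existence of $\ell_1$ Lewis weights [14, 15] gives numbers $\lambda_i\ge0$ and unit vectors $\theta_i\in\mathbb R^\nu$ such that
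$$\sum_i\lambda_i\theta_i\theta_i^T=I,\qquad W=\{(\lambda_i\langle\theta_i,g\rangle)_i:\ g\in\mathbb R^\nu\}.$$
In particular $\sum_i\lambda_i=\nu$. If $\xi$ corresponds to $g$, then $g=\sum_i\xi_i\theta_i$, so $\|g\|\le\|\xi\|_1$.

For a pair $p$, let $\lambda_p$ and $\theta_p$ belong to a fixed member of $p$ with the smaller weight. Summing over colliding pairs,
$$\beta^2\le\max_{\pm}\Big\|\sum_p\pm\lambda_p\theta_p\Big\|^2\le\sum_{p,p'}\lambda_p\lambda_{p'}|\langle\theta_p,\theta_{p'}\rangle|.$$
The terms with $p=p'$ have total expectation at most $d^{-1}\sum_{i<l}\lambda_i\lambda_l\le\nu^2/d$. Each index lies in at most $H$ pairs. So, by Cauchy–Schwarz, the other terms contribute at most
$$\frac{H^2}{d^2}\sum_{i,l}\lambda_i\lambda_l|\langle\theta_i,\theta_l\rangle|\le\frac{H^2\nu}{d^2}\Big(\sum_{i,l}\lambda_i\lambda_l\langle\theta_i,\theta_l\rangle^2\Big)^{1/2}=\frac{H^2\nu^{3/2}}{d^2}.\qquad∎$$

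**Lemma 6.** *Let $t>0$ and $d\ge n$. Let $\Delta$ be the sum of $M_p=a_ia_l^T+a_la_i^T$ over the colliding pairs $p=\{i,l\}$ with $\ell_i\ell_l\le t^2$. Then $\mathbb E\|\Delta\|^4\le C(t^2n^2/d+n^3/d^2)$.*

**Proof.** Expand $\mathbb E\operatorname{tr}\Delta^4$. A term survives the expectation over signs only if each index occurs an even number of times. There are three cases, and we use $\|M_p\|_F^2\le4\ell_i\ell_l$.

- One pair occurs four times. These terms contribute at most $(16/d)\sum\ell_i^2\ell_l^2\le16t^2n^2/d$.
- Two pairs occur twice each. We have $\operatorname{tr}\big((M_pM_{p'})^2\big)\le\operatorname{tr}(M_p^2M_{p'}^2)$ and $\sum_pM_p^2\preceq2\sum_{i\ne l}\ell_la_ia_i^T\preceq2nI$. So these terms contribute at most $12n^3/d^2$.
- The pairs form a 4-cycle. All four collide with probability $d^{-3}$, and the trace is at most $16$ times the product of the four $\ell_i$. These terms contribute at most $Cn^4/d^3\le Cn^3/d^2$. ∎

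**Theorem 7.** *If $A$ has $n$ orthonormal columns and $0<\varepsilon<1$, then*
$$\Pr\Big[\gamma(\mathbf SA)<\frac{1-\varepsilon}n\Big]\le C\,\frac{n^4+n^{5/3}\varepsilon^{-2}}d .$$

**Proof.** Put $\Lambda=n^{5/3}/(\varepsilon^2d)$. We may assume that $d\ge40n^4$ and $\Lambda\le1/40$. Taking a geometric mean gives $d\ge40n^{17/6}/\varepsilon$.

Following [6], we separate the rows by length. Let $t=\varepsilon n^{-1/6}/40$. Call $i$ *heavy* if $\ell_i>t$ and *light* otherwise. The number of heavy indices is $H\le40n^{7/6}/\varepsilon\le d$. Call a pair $\{i,l\}$ *large* if $\ell_i\ell_l>t^2$. A large pair is either *heavy*, with two heavy members, or *mixed*, with exactly one. Let $\mathcal C$ be the set of colliding large pairs. We always write a large pair as $p=\{i,l\}$ with $\ell_l\le\ell_i$, and we put $\omega_p=\sqrt{n\ell_i\ell_l}$.

*Step 1: a coupling.* Generate $h$ on the heavy indices as follows. Draw a uniform map $h_0$ and an independent uniform injection $\iota$, both from the heavy indices to $[d]$. Send each fibre of $h_0$ to the bucket $\iota(i)$, where $i$ is the least element of the fibre. The resulting map is uniform and has the same collisions as $h_0$. The light indices are hashed independently.

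For heavy $i$, let $\rho_i$ be the sum of the light $a_l$ in bucket $\iota(i)$. If $i$ collides with no other heavy index, then $z_{h(i)}=a_i+\rho_i$. The space
$$W=\Big\{\big((a_i+\rho_i)^TX(a_i+\rho_i)\big)_{i\text{ heavy}}:\ X=X^T\Big\}$$
has dimension at most $n^2$ and is independent of $h_0$. Let $\beta$ be the quantity of Lemma 5 for $W$ and $h_0$.

*Step 2: five likely events.* For $p=\{i,l\}\in\mathcal C$, put $r_p=z_{h(i)}-a_i-a_l$ and
$$T_p=\omega_p+n\|r_p\|^2+1_{\{p\text{ heavy}\}}\,n\sum_{s\in p}\big(\sqrt{\ell_i}\,\|\rho_s\|+\|\rho_s\|^2\big),\qquad T=\sum_{p\in\mathcal C}T_p .$$
Given that $p$ collides, each of the vectors $r_p,\rho_s$ in $T_p$ has expected squared norm at most $n/d$. We have $n^2/d\le\sqrt n\,t\le\omega_p$. For heavy $p$ we also have $n\sqrt{\ell_in/d}\le\omega_p\,n/\sqrt{td}\le\omega_p$. Therefore
$$\mathbb ET\le\frac Cd\sum_{p\text{ large}}\omega_p\le\frac{C\sqrt n}{td}\sum_{i,l}\ell_i\ell_l\le C\varepsilon n\Lambda .$$

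Let $G$ be the Gram matrix of the light members of the mixed pairs in $\mathcal C$, listed once for each pair. Let $F$ be the Frobenius norm of its off-diagonal part. A light index lies in at most $H$ mixed pairs, so
$$\mathbb EF^2\le\frac{H^2}{d^2}\sum_{l,l'}\langle a_l,a_{l'}\rangle^2=\frac{nH^2}{d^2}\le C\varepsilon^2\Lambda^2 .$$

Lemma 6 gives $\mathbb E\|\Delta\|^4\le C\varepsilon^4\Lambda$. Since $H^2/d\le Cn$, Lemma 5 gives $\mathbb E\beta^2\le Cn^4/d$. Three heavy indices share a bucket with probability at most $H^3/d^2\le C\Lambda$.

Let $c_0$ be a small absolute constant, fixed at the end. By Markov's inequality, except with probability $C(\Lambda+n^4/d)$, no bucket contains three heavy indices and
$$\|\Delta\|\le\varepsilon/40,\qquad F\le\varepsilon/40,\qquad\beta\le1/20,\qquad T\le c_0\varepsilon n .$$
Assume all five statements. The constants in Steps 3 and 4 do not depend on $c_0$.

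*Step 3: reduction to heavy collisions.* Suppose that $\gamma(\mathbf SA)<(1-\varepsilon)/n$. Then there is an $x$ with $\|x\|^2=(1+\varepsilon)n$ and $|\langle z_j,x\rangle|\le\|z_j\|$ for all $j$. Define
$$B(u,v)=\langle u,x\rangle\langle v,x\rangle-\langle u,v\rangle,\qquad Q(u)=B(u,u),\qquad Z=\sum_j|Q(z_j)| .$$
Then $|B(u,v)|\le2n\|u\|\|v\|$, every $Q(z_j)$ is nonpositive, and $\sum_iQ(a_i)=\varepsilon n$.

Expand $\sum_jQ(z_j)=-Z$. The colliding pairs that are not large contribute $x^T\Delta x-\operatorname{tr}\Delta$, which has absolute value at most $3n\|\Delta\|$. Hence
$$\varepsilon n+Z\le\frac{3\varepsilon n}{40}+2\sum_{\{i,l\}\in\mathcal C}|B(a_i,a_l)| .\tag{6}$$

Put $y_i=\langle a_i,x\rangle$, and let $\mu_p=\min\{y_i^2,y_l^2\}$ for $p=\{i,l\}\in\mathcal C$. The constraint on the bucket of $p$ gives
$$\big||y_i|-|y_l|\big|\le|y_i+y_l|\le\|z_{h(i)}\|+\|x\|\|r_p\|\le2\sqrt{\ell_i}+3\sqrt n\,\|r_p\| .\tag{7}$$
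Now $|y_iy_l|=\mu_p+\sqrt{\mu_p}\,\big||y_i|-|y_l|\big|$. Use $\mu_p\le2n\ell_l$ on the first term of the bound (7), and the arithmetic–geometric mean inequality on the second. Together with $|\langle a_i,a_l\rangle|\le\omega_p$, this gives
$$|B(a_i,a_l)|\le2\mu_p+CT_p .\tag{8}$$

The sum of $\mu_p$ over the mixed pairs in $\mathcal C$ is at most $\|x\|^2\|G\|\le2n(t+F)\le\varepsilon n/10$. Let $Y$ be the sum of $\mu_p$ over the heavy pairs in $\mathcal C$. Then (6) and (8) yield
$$\frac{\varepsilon n}2+Z\le4Y+CT .\tag{9}$$

*Step 4: heavy collisions.* Let $p=\{i,l\}\in\mathcal C$ be heavy. We claim that
$$\mu_p\le\min\{|Q(a_i)|,|Q(a_l)|\}+2\omega_p,\qquad y_l^2\le3\mu_p+CT_p .\tag{10}$$
If $\ell_i>n\ell_l$, both inequalities follow from $\mu_p\le y_l^2\le2n\ell_l\le2\omega_p$. Otherwise $\ell_l\le\ell_i\le\omega_p$. The first inequality then follows from $y_s^2=Q(a_s)+\ell_s$, and the second from (7).

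As $\ell_l\le\omega_p$, (10) gives $|Q(a_l)|\le3\mu_p+CT_p$. The bucket of $p$ has no third heavy index, so $r_p$ equals $\rho_i$ or $\rho_l$. Expanding $Q(a_i+a_l+r_p)$ and using (8), we obtain
$$|Q(a_i)|\le|Q(z_{h(i)})|+7\mu_p+CT_p .$$

Define $\xi\in W$ by $\xi_s=Q(a_s+\rho_s)$. For $s\in p$ we have $|\xi_s-Q(a_s)|\le CT_p$. For a heavy $s$ in no heavy collision we have $\xi_s=Q(z_{h(s)})$. Each bucket is counted at most once in these estimates, so
$$\|\xi\|_1\le Z+10Y+CT .$$
By the first inequality in (10) and the definition of $\beta$,
$$Y\le\beta\|\xi\|_1+CT\le\frac Z{20}+\frac Y2+CT .$$
Thus $Y\le Z/10+CT$. Substituting into (9) gives $\varepsilon n\le C_1T$ for an absolute constant $C_1$. This is a contradiction if $c_0<1/C_1$. ∎

**Remark 2.** At $\varepsilon=n^{-7/6}$, the CSK method needs $\Theta(n^4/\delta)$ rows for (2), whereas a count sketch needs $\Theta(n^{13/3}/\delta)$ rows to be an oblivious $(1\pm\varepsilon)$ subspace embedding [9]. More generally, the size in Theorem 7 is $o(n^2/(\varepsilon^2\delta))$ whenever $n\to\infty$ and $n\varepsilon\to0$. So $\varepsilon\asymp1/n$ is the threshold at which the sketch size of [5] stops being optimal.

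**Remark 3.** Some term in $\varepsilon^{-2}$ must remain in Theorem 7. For $n=2$, take the row $(1,0)$ and $L\le d$ copies of $(0,L^{-1/2})$. With probability at least $L/(3d)$, the first row collides with exactly one copy, and then $\gamma(\mathbf SA)\le\frac12\big(1-(L+1)^{-1/2}\big)$. Hence $P(2,\varepsilon,d)\ge L/(3d)$ whenever $L+1<\varepsilon^{-2}$. We have not determined the correct dependence on $n$ when $\varepsilon<n^{-7/6}$.
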